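# A Univariate Integral for Non-Central Multivariate Chi-Square and Gamma Distributions

Claude

*Autonomous unpublished manuscript*

The distribution function of the $p$-variate non-central gamma distribution, with any non-singular covariance matrix and a non-centrality matrix of any rank, is represented by one integral over $(0,\pi)$ in every dimension $p$. Royen's general formula needs $p-1$ integrations. The new integrand is a single series, generated from products of Wright functions by an explicit two-term recursion with sparse matrices of size at most $(e(p+3))^{p+1}$. For fixed parameters, $b$ binary places are obtained with $O((b/\log b)^2)$ arithmetic operations, so the exponent does not depend on $p$. For chi-square distributions with $\nu$ degrees of freedom, matrices of size at most $2^{(\nu+2)p+2}$ suffice. Lower bounds are proved for formulas with separated variables and for the order of differential equations. The diagonal of a non-central complex Wishart matrix is covered too.

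## 1. Introduction and Notation

For a multi-index $k$ we write $|k|=\sum k_j$, $k!=\prod k_j!$ and $z^k=\prod z_j^{k_j}$. The unit vectors are $e_j$, and $(\gamma)_n=\Gamma(\gamma+n)/\Gamma(\gamma)$. A square matrix $A$ has determinant $|A|$ and principal submatrices $A_J$; the empty matrix has determinant 1 and trace 0. We put $X=\operatorname{diag}(x_1,\dots,x_p)$ and define $T$ and $Z$ likewise. For power series, $F\ll\Phi$ means that the coefficients of $\Phi$ bound the absolute values of those of $F$. The letter $C$ denotes varying constants that may depend on the parameters. We abbreviate "Laplace transform" by Lt, "cumulative distribution function" by cdf, and the NIST Handbook of Mathematical Functions by HMF.

Let $\alpha>0$, $\Sigma>0$ with $\Sigma^{-1}=(\sigma^{ij})$, and $\Delta\ge0$. The $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution has the Lt

$$|I_p+\Sigma T|^{-\alpha}\operatorname{etr}\big(-T(I_p+\Sigma T)^{-1}\Delta\big).\tag{1.1}$$

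Its cdf $G(x)=G(x;\alpha,\Sigma,\Delta)$ is the continuous function whose Lt, for large $t_j$, is (1.1) divided by $t_1\cdots t_p$. We keep this definition when (1.1) does not belong to a probability measure. For $2\alpha=\nu\in\mathbb N$ and $\operatorname{rank}\Delta\le\nu$ one obtains, up to a scale factor 2, the distribution of the diagonal of a non-central Wishart matrix.

Royen [14, Theorem 4] represented $G$ by an integral over $(-\pi,\pi]^{p-1}$; see also [13]. Other integrals are available for "$m$-factorial" matrices [11], [12], but their dimension is small only for small $m$. The $(p-1)$-variate integrals are still the general formulas reported in the survey [1, Section 4.9], and [2] notes the lack of mature general algorithms for several quadratic forms. A product rule with $M$ nodes per variable evaluates such an integrand $M^{p-1}$ times.

Theorem 1 in Section 3 replaces the $p-1$ integrations by one, under the same assumptions as in [14]. By Theorem 2, $M$ nodes and $M$ terms of the integrand give an error of at most $C^M/M!$, with $O(M^2)$ operations for fixed $p$. Theorem 3 gives matrices of only exponential size for a fixed integer degree of freedom.

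The new integrand is not a product of classical functions of the single $x_j$, and its matrices are large. Section 6 addresses both points. Analytic periodic integrands of product form, as in [14], need at least $\lfloor p/2\rfloor$ integrations for almost every $\Sigma$, already if $\Delta=0$. Moreover, the size of our matrices bounds the order of a differential equation for $G$ along a ray. For infinitely many $p$ and suitable parameters, this order cannot be less than $(p/60)^{p/2}$. The gain proved here is asymptotic in the accuracy, and no numerical superiority is claimed for small $p$ and a few digits.

Some ingredients are taken from elsewhere. The existence of some recursion for fixed parameters follows from Lipshitz's theorem on D-finite series [7]. Such a recursion permits fast evaluation, but must first be found by elimination. Explicit differential equations are used in the holonomic gradient method, e.g. for the largest root of a Wishart matrix [4] and for one quadratic form [6]. Removing a degeneracy by a deformation goes back to Dwork and Christol, and is used for rational integrals in [3]. The contribution here is a deformation under which the start values factorize and the recursion is triangular, so that one explicit formula serves for all parameters.

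## 2. Some Preliminaries and Special Functions

Fix $d\in\mathbb N$ and $\gamma_0,\dots,\gamma_p>0$. We need the entire functions

$$w_{\gamma,n}(y)=\sum_{l=0}^\infty\frac{(y/d)^l}{l!\,(\gamma)_{n+dl}}=\Gamma(\gamma)\,\phi(d,\gamma+n;y/d),\qquad n\in\mathbb N_0,\tag{2.1}$$

where $\phi$ is Wright's generalized Bessel function (HMF 10.46.1). From $1/(\gamma)_{n+dl}=(\gamma+n+dl)/(\gamma)_{n+1+dl}$ we get

$$w_{\gamma,n}=(\gamma+n)w_{\gamma,n+1}+y\,w_{\gamma,n+d+1}.\tag{2.2}$$

Put $a=\min(1,\gamma_0,\dots,\gamma_p)$. Since $(\gamma_j)_{n+dl}\ge(\gamma_j)_n(\gamma_j)_{dl}\ge a^nn!\,a^l$, we have

$$w_{\gamma_j,n}(y)\ll\frac{e^{y/(ad)}}{a^n\,n!}.\tag{2.3}$$

For a power series $F=\sum F_kz^k$ in $z=(z_0,\dots,z_p)$ that converges near 0, define

$$\Lambda_y(F)=\sum_kF_k\prod_{j=0}^pw_{\gamma_j,k_j}(y).\tag{2.4}$$

By (2.3) and Cauchy's estimates, this sum converges absolutely and is entire in $y$. In particular, $\Lambda_0(z^k)=\prod_j1/(\gamma_j)_{k_j}$. Applying (2.2) to each monomial gives

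$$y\,\Lambda_y(z_j^{d+1}F)=\Lambda_y\Big(F-\gamma_jz_jF-z_j^2\frac{\partial F}{\partial z_j}\Big),\qquad j=0,\dots,p.\tag{2.5}$$

The following lemma absorbs a non-centrality of any rank into the single variable $z_0$. For rank one, a related passage to dimension $p+1$ is found in [14, Theorem 2].

**Lemma 1.** Let $P,Q$ be real polynomials in $z_1,\dots,z_p$ with $Q(0)=1$. Let $\alpha,\beta_1,\dots,\beta_p>0$, and put $\gamma_0=\alpha$, $\gamma_j=\beta_j+1$ and

$$f(z)=1-Q(x_1z_1,\dots,x_pz_p)-z_0P(x_1z_1,\dots,x_pz_p).$$

Then, for large $t_j=1/z_j$, the function

$$x\mapsto\Lambda_0\big((1-f)^{-\alpha}\big)\prod_{j=1}^p\frac{x_j^{\beta_j}}{\Gamma(\beta_j+1)}$$

has the Lt $Q^{-\alpha}e^{-P/Q}\prod_{j=1}^pz_j^{\beta_j+1}$.

**Proof.** In the expansion

$$(Q+z_0P)^{-\alpha}=Q^{-\alpha}\sum_n\frac{(\alpha)_n}{n!}(-P/Q)^nz_0^n,$$

replacing $z_0^n$ by $1/(\alpha)_n$ gives $Q^{-\alpha}e^{-P/Q}=:\sum h_kz^k$. The function in question is therefore

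$$\sum_kh_k\prod_{j=1}^p\frac{x_j^{\beta_j+k_j}}{\Gamma(\beta_j+k_j+1)}.$$

Since $\sum|h_k|z^k$ converges for small positive $z_j$, the Lt can be taken termwise. □

## 3. A Univariate Integral Representation for the General Non-Central Distribution Function

Take $d=p+1$, $\gamma_0=\alpha$ and $\gamma_1=\dots=\gamma_p=\alpha+1$. The arguments $x,\Sigma,\Delta$ enter through the constant

$$\kappa=|X|^\alpha\,|\Sigma|^{-\alpha}\,\Gamma(\alpha+1)^{-p}$$

and the polynomial

$$f(z)=\sum_mf_mz^m=1-\sum_{J\subseteq\{1,\dots,p\}}\frac{|\Sigma_J|}{|\Sigma|}\Big(1+z_0\operatorname{tr}(\Sigma_J^{-1}\Delta_J)\Big)\prod_{j\in\{1,\dots,p\}\setminus J}x_jz_j.\tag{3.1}$$

It has fewer than $2^{p+1}$ terms, $f(0)=0$, and $\deg f<d$.

Our vectors $u=(u(k))$ are indexed by the set $\mathcal I=\{k\in\mathbb N_0^{p+1}:|k|<(p+2)d\}$, which has

$$N=\binom{p^2+4p+2}{p+1}\le\big(e(p+3)\big)^{p+1}\tag{3.2}$$

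elements. Call $k$ *low* if all $k_j\le d$, and *high* otherwise. We define three $(N\times N)$-matrices $L=L(y)$, $A$, $B$ row by row. For low $k$,

$$(Lu)(k)=u(k),\qquad(Au)(k)=\sum_mf_m\,u(k+m),\qquad(Bu)(k)=0.\tag{3.3}$$

For high $k$, with $j$ the first index such that $k_j>d$,

$$\begin{aligned}(Lu)(k)&=y\,u(k)+(\gamma_j+k_j-d-1)\,u(k-de_j)-u(k-(d+1)e_j),\\(Au)(k)&=0,\qquad(Bu)(k)=-\sum_mm_jf_m\,u(k-de_j+m).\end{aligned}\tag{3.4}$$

All indices remain in $\mathcal I$, because $|k+m|<(p+1)d+d$ in (3.3) and $|k-de_j+m|<|k|$ in (3.4). If $\mathcal I$ is ordered by increasing $|k|$, then $L$ is triangular, with diagonal entries 1 or $y$ and at most three non-zero entries per row. For $y\ne0$ put

$$u_0(k)=\prod_{j=0}^pw_{\gamma_j,k_j}(y),\qquad u_n=L^{-1}(A+nB)\,u_{n-1},\qquad H(y)=\sum_{n=0}^\infty\frac{(\alpha)_n}{n!}\,u_n(0).\tag{3.5}$$

**Theorem 1.** For all $p\ge1$, $\alpha>0$, $\Sigma>0$, $\Delta\ge0$ and $x_1,\dots,x_p>0$, the series $H$ converges absolutely and uniformly on $|y|=1$, and

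$$G(x;\alpha,\Sigma,\Delta)=\frac{\kappa}{\pi}\int_0^\pi\Re\,H(e^{i\varphi})\,d\varphi.\tag{3.6}$$

**Remark.** Solving the triangular systems requires only divisions by $y$. Vanishing correlations, multiple eigenvalues and the rank of $\Delta$ therefore need no separate treatment. The proof shows that $H$ extends to an entire function with $G=\kappa H(0)$. At $y=0$ the matrix $L$ is singular and the recursion fails. The integral recovers this value from points where the recursion works.

The proof rests on the following lemma.

**Lemma 2.** For $y\neq0$, $n\in\mathbb N_0$ and $k\in\mathcal I$ we have $u_n(k)=\Lambda_y(z^kf^n)$.

**Proof.** Let $v_n(k)=\Lambda_y(z^kf^n)$. Since $v_0=u_0$ and $L$ is invertible, it suffices to show $Lv_n=(A+nB)v_{n-1}$.

For low $k$ this follows from $z^kf^n=\sum_mf_mz^{k+m}f^{n-1}$. For high $k$, insert $F=z^{k-(d+1)e_j}f^n$ into (2.5). This gives

$$y\,v_n(k)=v_n(k-(d+1)e_j)-(\gamma_j+k_j-d-1)\,v_n(k-de_j)-n\sum_mm_jf_m\,v_{n-1}(k-de_j+m),$$

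which is the required row by (3.4). □

**Proof of Theorem 1.** With $Z=T^{-1}$ we have $T(I_p+\Sigma T)^{-1}=(\Sigma+Z)^{-1}$. Thus the Lt of $G$ is

$$|\Sigma|^{-\alpha}|Z|^{\alpha+1}Q^{-\alpha}e^{-P/Q},\qquad Q=\frac{|\Sigma+Z|}{|\Sigma|},\quad P=Q\operatorname{tr}\big((\Sigma+Z)^{-1}\Delta\big).$$

In the identity $|\Sigma+Z|=\sum_J|\Sigma_J|\prod_{j\notin J}z_j$, replace $\Sigma$ by $\Sigma+\varepsilon\Delta$ and differentiate at $\varepsilon=0$. We obtain

$$|\Sigma|\,P=\sum_J|\Sigma_J|\operatorname{tr}(\Sigma_J^{-1}\Delta_J)\prod_{j\notin J}z_j.$$

Hence (3.1) is the polynomial of Lemma 1 with $\beta_j=\alpha$. Uniqueness of the Lt gives

$$G=\kappa\,\Lambda_0\big((1-f)^{-\alpha}\big).\tag{3.7}$$

Put $f_+=\sum|f_m|z^m$. Since $f_+(0)=0$, the series $(1-f_+)^{-\alpha}=\sum_n(\alpha)_nf_+^n/n!$ converges near 0. The functions (2.1) have non-negative coefficients, so for $|y|\le R$ the series $\sum_n(\alpha)_n\Lambda_y(f^n)/n!$ is dominated termwise by

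$$\sum_n\frac{(\alpha)_n}{n!}\Lambda_R(f_+^n)=\Lambda_R\big((1-f_+)^{-\alpha}\big)<\infty.$$

By Lemma 2, $H$ converges as asserted and equals the entire function $\Lambda_y((1-f)^{-\alpha})$. Its mean over the unit circle is therefore $G/\kappa$, by (3.7). Finally $H(\bar y)=\overline{H(y)}$, which gives (3.6). □

For $p=2$, unit variances, correlation $r$ and $\Delta=(\delta_{ij})$, the polynomial is

$$f=-\frac{x_1z_1+x_2z_2+x_1x_2z_1z_2+z_0(\delta_{11}-2r\delta_{12}+\delta_{22}+\delta_{22}x_1z_1+\delta_{11}x_2z_2)}{1-r^2},$$

and $N=364$. For $p=3$ we have $N=8855$.

## 4. Error Bounds and the Number of Operations

Let $H_M$ be the sum of the terms with $n<M$ in (3.5), and put

$$G_M=\frac\kappa M\sum_{l=1}^MH_M(e^{2\pi il/M}),\qquad\rho=\frac2a\Big(\sqrt{\operatorname{tr}(\Sigma^{-1}\Delta)}+\sum_{j=1}^p\sqrt{\sigma^{jj}x_j}\Big)^2,\tag{4.1}$$

where $a=\min(1,\alpha)$. In counting operations we regard $\alpha$, $\kappa$, the $f_m$ and $e^{2\pi i/M}$ as given.

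**Theorem 2.** Under the assumptions of Theorem 1,

$$|G-G_M|\le\kappa\sum_{n\ge M}\Big(\frac{(\alpha)_n\rho^n}{(n!)^2}+{}_1F_1(\alpha;1;\rho)\frac{a^{-n}}{n!}\Big).\tag{4.2}$$

For fixed parameters and $b\to\infty$, an absolute error below $2^{-b}$ is attained with $M=O(b/\log b)$, using $O(2^pNM^2)$ arithmetic operations on numbers of $O(b)$ bits.

**Proof.** Put $c_0=\operatorname{tr}(\Sigma^{-1}\Delta)$, $c_j=\sigma^{jj}x_j$ and $\ell=\sum_{j=0}^pc_jz_j$. Jacobi's identity and Hadamard's inequality give $|\Sigma_J|/|\Sigma|\le\prod_{j\notin J}\sigma^{jj}$. The matrix $\Sigma_J^{-1}$, filled up with zeros, is at most $\Sigma^{-1}$, so $0\le\operatorname{tr}(\Sigma_J^{-1}\Delta_J)\le c_0$. Hence

$$f_+\ll\prod_j(1+c_jz_j)-1\ll\frac{\ell}{1-\ell},\qquad(1-f_+)^{-\alpha}\ll\Big(\frac{1-\ell}{1-2\ell}\Big)^\alpha\ll(1-2\ell)^{-\alpha}.\tag{4.3}$$

The last step follows by comparing logarithms. By (2.3), as power series in $y$,

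$$\Lambda_y\big((2\ell)^n\big)\ll e^{y/a}\,\frac{(2/a)^n}{n!}\sum_{|k|=n}\Big(\frac{n!}{k!}\Big)^2c^k\ll e^{y/a}\,\frac{\rho^n}{n!}.\tag{4.4}$$

Here the sum of squares was bounded by the square of the sum.

The powers $f^n$ with $n\ge M$ contain only monomials of degree at least $M$. Thus (4.3) and (4.4) give

$$|H(0)-H_M(0)|\le\sum_{n\ge M}\frac{(\alpha)_n\rho^n}{(n!)^2},\qquad H_M(y)\ll{}_1F_1(\alpha;1;\rho)\,e^{y/a}.$$

The difference $G_M/\kappa-H_M(0)$ is the sum of the coefficients of $y^M,y^{2M},\dots$ in $H_M$. This proves (4.2). The bound is at most $C^M/M!$, so $M=O(b/\log b)$ suffices.

There are at most $M^2$ recursion steps, each of $O(2^pN)$ operations. On $|y|=1$ we have $\|L^{-1}(A+nB)\|\le Cn$, so an error made at any stage is amplified by at most $C^MM!$. Cutting (2.1) after $2M$ terms causes an error of at most $C^M/(2M)!$ in $u_0$, by (2.3), and hence of at most $C^M/M!$ in the result. These truncated start values can be computed within the stated number of operations. By the same amplification bound, a working precision of $O(M\log M)=O(b)$ bits suffices. □

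## 5. Matrices of Exponential Size for the Chi-Square Distributions

Let $(\xi_1,\dots,\xi_p)$, $\xi_j\in\mathbb R^\nu$, be jointly normal with any mean $\mu\in\mathbb R^{p\nu}$ and any covariance matrix $\Omega>0$. For $\Omega=\Sigma\otimes I_\nu$ the squares $\|\xi_j\|^2$ have the non-central $p$-variate chi-square distribution. In this section only, the symbols of Section 3 are given new meanings.

Let $\mathbb B$ be the unit ball of $\mathbb R^\nu$, let $z=(z_{jr})\in\mathbb R^{p\nu}$, and put $D=X^{1/2}\otimes I_\nu$. The substitution $\xi=Dz$ gives

$$\Pr\big(\|\xi_j\|^2\le x_j,\ j=1,\dots,p\big)=\kappa\int_{\mathbb B^p}e^{f(z)}dz,\tag{5.1}$$

where

$$f=\mu^T\Omega^{-1}Dz-\tfrac12z^TD\Omega^{-1}Dz,\qquad\kappa=|D|\,|2\pi\Omega|^{-1/2}\exp(-\tfrac12\mu^T\Omega^{-1}\mu).$$

Put

$$\psi=\tfrac12\sum_{j=1}^p\sum_{r=1}^\nu r\,z_{jr}^2,\qquad\Lambda_y(F)=\int_{\mathbb B^p}Fe^{y\psi}dz,\qquad u_0(k)=\Lambda_y(z^k).$$

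The value $u_0(k)$ vanishes if an exponent is odd. Otherwise, by Dirichlet's integral, it is the product over $j$ of the confluent Lauricella functions

$$\prod_r\Gamma(c_r)\sum_{l=0}^\infty\frac{\eta_l\,y^l}{\Gamma(1+l+\sum_rc_r)},\qquad c_r=\frac{k_{jr}+1}2,\quad\sum_l\eta_lt^l=\prod_r\Big(1-\frac{rt}2\Big)^{-c_r}.\tag{5.2}$$

In each block, with the index $j$ omitted, consider the vector fields

$$V_{rs}=\frac{z_r\partial_s-z_s\partial_r}{s-r}\quad(r\ne s),\qquad V_r=\frac1r\Big(\sum_{s=1}^\nu z_s^2-1\Big)\partial_r-\sum_{s\ne r}z_sV_{rs}.$$

The rotations $V_{rs}$ are familiar from the differential equations for the Fisher–Bingham integral used in [6]. All these fields are tangent to the unit sphere, and

$$V_{rs}\psi=z_rz_s,\qquad V_r\psi=z_r^3-z_r.\tag{5.3}$$

Vectors are now indexed by the $k\in\mathbb N_0^{p\nu}$ with $|k|\le2p+2$. Write $u[F]=\sum F_ku(k)$ for a polynomial $F$ of degree at most $2p+2$. Call $k$ *high* if $z^k=z^hz_{jr}z_{js}$ with $r\ne s$, or if $z^k=z^hz_{jr}^3$. In that case fix one such factorization, and let $V$ be the corresponding field $V_{rs}$ or $V_r$ of block $j$. All other $k$ are *low*. Define

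$$\begin{aligned}&k\text{ low:}&&(Lu)(k)=u(k),&&(Au)(k)=u[z^kf],&&(Bu)(k)=0,\\&k\text{ high:}&&(Lu)(k)=u\big[y\,z^hV\psi+\operatorname{div}(z^hV)\big],&&(Au)(k)=0,&&(Bu)(k)=-u[z^hVf].\end{aligned}$$

**Theorem 3.** These matrices have the size

$$N_\nu=\binom{(\nu+2)p+2}{2p+2}\le2^{(\nu+2)p+2},$$

and $L$ is triangular with diagonal entries 1 or $y$. With $u_n=L^{-1}(A+nB)u_{n-1}$ and $H(y)=\sum_nu_n(0)/n!$, the probability (5.1) equals

$$\frac\kappa\pi\int_0^\pi\Re\,H(e^{i\varphi})\,d\varphi.$$

The rule (4.1) gives an error of at most $C^M/M!$ with $O(p^2\nu^2N_\nu M^2)$ operations.

**Proof.** A low monomial has degree at most 2 in each block, so $\deg(z^kf)\le2p+2$. For high $k$ we have $\deg(z^hVf)\le|k|$. By (5.3), the polynomial defining $(Lu)(k)$ is $yz^k$ plus terms of degree at most $|k|-2$. Hence the matrices are well defined and $L$ has the stated form.

Since $V$ is tangent to the boundary, the integral of $\operatorname{div}(z^hf^ne^{y\psi}V)$ over $\mathbb B^p$ vanishes. This means

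$$\Lambda_y\Big(\big(y\,z^hV\psi+\operatorname{div}(z^hV)\big)f^n\Big)=-n\,\Lambda_y\big(z^h(Vf)f^{n-1}\big).$$

As in Lemma 2 it follows that $u_n(k)=\Lambda_y(z^kf^n)$. Thus $H(y)=\Lambda_y(e^f)$, and the mean value property gives the representation.

The functions $f$ and $\psi$ are bounded on $\mathbb B^p$, so $\Lambda_y(f^n)\ll C^{n+1}e^{Cy}$. The errors are now estimated as in Theorem 2. Each matrix row has $O(p^2\nu^2)$ non-zero entries. There are at most $N_\nu$ different series (5.2), and the first $2M$ coefficients $\eta_l$ of each need $O(\nu M^2)$ operations. This gives the operation count. □

## 6. Two Lower Bounds

A *product* will mean a function $\prod_jh_j(x_j)$ with arbitrary complex-valued $h_j$. At every node, the integrands over the cube in [13] and [14] are products in this sense.

**Theorem 4.** Let $\alpha>0$, $p\ge2$, $q=\lfloor p/2\rfloor$ and $\Delta=0$. For almost every $\Sigma>0$ the following statements hold.

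(a) There are a constant $C$ and infinitely many $M$ such that every sum of at most $M^q/2$ products differs from $G$ by at least $M^{-CM}$ somewhere on $[1,2]^p$.

(b) Suppose $G(x)=\int_{(-\pi,\pi]^m}\Psi(x,\varphi)\,d\varphi$ on $[1,2]^p$, where $\Psi(\cdot,\varphi)$ is a sum of a bounded number of products. Suppose also that $\Psi$ is $2\pi$-periodic and holomorphic in a strip $\max|\Im\varphi_j|<\delta$, and bounded there uniformly in $x$. Then $m\ge q$.

**Remark.** By (a), along a sequence $b\to\infty$, a uniform error $2^{-b}$ requires at least a constant times $(b/\log b)^q$ products. For $p\ge6$ this grows faster than the operation count in Theorem 2.

**Proof.** By (3.7), $G=\kappa F(x,\Sigma^{-1})$, where

$$F(x,K)=\Lambda_0\big(|I_p+KXZ|^{-\alpha}\big)\tag{6.1}$$

is entire in $x$ and in the symmetric matrix $K$. The factor $\kappa$ is a product, and is bounded above and away from zero on $[1,2]^p$. It therefore suffices to prove (a) for $F$.

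Let $x_1,\dots,x_{2q}$ run through the points $1+r/M$, $1\le r\le M$, and put $x_p=1$ if $p$ is odd. Arrange the values of $F$ in a square matrix of order $n=M^q$, with rows indexed by $(x_1,\dots,x_q)$. Let $D_M(K)$ be its determinant. On compact sets $|D_M|\le(Cn)^n$, so the functions

$$v_M(K)=\frac{\log|D_M(K)|}{nM\log M},\qquad M\ge2,$$

are locally uniformly bounded above.

Let $K_0$ have ones at the positions $(j,j+q)$ and $(j+q,j)$, $j\le q$, and zeros elsewhere. Then

$$F(x,K_0)=\prod_{j=1}^q\sum_{l=0}^\infty c_l(x_jx_{j+q})^l,\qquad c_l=\frac{(\alpha)_l}{l!\,((\alpha+1)_l)^2}.$$

The matrix at $K_0$ is thus the $q$-th Kronecker power of an $(M\times M)$-matrix. In the Cauchy–Binet expansion of the determinant of the latter, all terms are non-negative. The first term is

$$c_0\cdots c_{M-1}\prod_{r<s}\Big(\frac{s-r}M\Big)^2\ge M^{-CM^2}.$$

Raising this to the power $qM^{q-1}$ gives $v_M(K_0)\ge-C$.

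Suppose that $v_M\to-\infty$ on a set of real $K$ of positive measure. By polar coordinates and Egorov's theorem, the convergence is uniform on a compact set of positive length in some real line $K_0+\zeta E$. The functions $v_M$ are subharmonic in $\zeta\in\mathbb C$, and such a set has positive harmonic measure in a large disc. The two-constants theorem [10, Section 4.3] gives $v_M(K_0)\to-\infty$, a contradiction. Hence, for almost every $K$, we have $|D_M(K)|\ge M^{-CnM}$ for infinitely many $M$.

Now let a sum of at most $n/2$ products approximate $F$ on the grid with error $\eta\le1$. Its matrix has rank at most $n/2$. So at least $n/2$ singular values of the matrix of $F$ are at most $n\eta$, and all of them are at most $Cn$. Thus $|D_M|\le(Cn)^n\eta^{n/2}$, which proves (a).

In (b), the trapezoidal rule with $l$ nodes per variable gives $O(l^m)$ products and an error $O(e^{-\delta l/2})$. If $m<q$, take for $l$ the integer part of a small multiple of $M^{q/m}$. This contradicts (a). □

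The second bound concerns differential equations. By this term we mean non-trivial homogeneous linear equations with polynomial coefficients.

**Theorem 5.** (a) Under the assumptions of Theorem 1, the function $s\mapsto G(sx)$ satisfies a differential equation of order at most $N$.

(b) Let $p=r(r+1)/2$ with an integer $r\ge2$, let $\alpha>(p-1)/2$ be rational, and let $\Delta=0$. There are rational $\Sigma>0$ and $x_j>0$ for which every differential equation for $G(sx)$ has order at least $(p/60)^{p/2}$.

**Proof of (a).** Let $g=1-f$, with $f$ from (3.1) and $x$ replaced by $sx$. The functions $v_n(k)=\Lambda_y(z^kg^{-\alpha-n})$, $n\in\mathbb N_0$, $k\in\mathbb N_0^{p+1}$, are entire in $(s,y)$. For low $k$ we have $v_n(k)=\sum_mg_mv_{n+1}(k+m)$. For every high $k$, formula (2.5) expresses $yv_n(k)$ by values $v_n(h)$ and $v_{n+1}(h)$ with $|h|<|k|$. All coefficients are polynomials in $s$.

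By induction on $|k|$, the spans of $\{v_n(k):k\in\mathcal I\}$ over $\mathbb C(s,y)$ increase with $n$. Their union therefore has dimension at most $N$. A second induction on $|k|$ shows that it contains every $v_n(k)$, and hence every $s$-derivative of $H=v_0(0)$. We obtain a relation

$$\sum_{l=0}^Nc_l(s,y)\,\partial_s^lH=0$$

with polynomials $c_l$ not all divisible by $y$. Now put $y=0$. The factor $s^{p\alpha}$ coming from $\kappa$ does not change the order. □

**Proof of (b).** Put $K=\Sigma^{-1}$ and

$$\omega(K,x)=\max\{\operatorname{tr}(KS):S\ge0,\ s_{jj}\le x_j\text{ for all }j\}.$$

*Step 1: for rational $K,x$, the order is at least the degree of $\omega$ over $\mathbb Q$.* Integrate the Wishart density, which is proportional to $\operatorname{etr}(-KS)|S|^{\alpha-(p+1)/2}$, and rescale $S$ by $s$. This shows that $F(sx,K)=\int e^{-su}\lambda(du)$, where $F$ is from (6.1) and $\lambda$ is a probability measure with compact support whose largest point is $\omega$.

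The Taylor coefficients of $F(sx,K)$ are rational. A differential equation of order at most $n$ can therefore be chosen in the form

$$\sum_{l=0}^hs^lP_l(-\partial_s)F=0,\qquad P_l\in\mathbb Q[u],\quad\deg P_l\le n,\quad P_h\ne0.$$

Then $\sum_l\partial_u^l(P_l\lambda)=0$ in the sense of distributions. If $P_h(\omega)\ne0$, then $\lambda$ is an analytic function near $\omega$. Since it vanishes to the right of $\omega$, it vanishes near $\omega$, a contradiction. Hence $P_h(\omega)=0$.

*Step 2: an algebraic function of large degree.* Consider the pairs $(W,T)$ with $W$ complex symmetric of rank $p-r$ and $T$ diagonal. They form an irreducible variety $\mathcal Y$ of dimension $p(p+1)/2$, defined over $\mathbb Q$. Let $n_r$ be the degree of the map $(W,T)\mapsto K=T-W$. We estimate it by a standard application of Schubert calculus.

The Lagrangian subspaces of $\mathbb C^{2p}$ that meet a fixed one in dimension at least $r$ form a Schubert variety. By [9, Section 6], its class is Schur's function $\mathsf Q_{(r,r-1,\dots,1)}$, with the generators $\mathsf Q_l$ replaced by the Chern classes of the dual tautological bundle. The graphs of the diagonal matrices have the closure $(\mathbb P^1)^p$. On it the total Chern class is $\prod(1+\theta_j)=e^\theta$, where $\theta_j^2=0$ and $\theta=\sum\theta_j$. The substitution $\mathsf Q_l=\theta^l/l!$ gives

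$$\mathsf Q_{(r,\dots,1)}=\theta^p\prod_{l=1}^r\frac1{l!}\prod_{1\le j<l\le r}\frac{l-j}{l+j}=\theta^p\prod_{l=1}^r\frac{(l-1)!}{(2l-1)!},$$

see [8, Section III.8]. The class $\theta^p$ has degree $p!$.

Take the graph of a generic $K$ as the fixed subspace. By Kleiman's transversality theorem [5], the intersection consists of reduced points, all of them graphs of matrices $T$ with $\dim\ker(T-K)=r$. Since $r\le\sqrt{2p}$ and $8e^2<60$, we get

$$n_r\ge\frac{p!}{(2r)^p}\ge\Big(\frac p{60}\Big)^{p/2}.$$

The field $\mathbb Q(\mathcal Y)$ is generated over $\mathbb Q(K)$ by $t_1,\dots,t_p$. With indeterminates $x_j$, the sum $\sum x_jt_j$ is therefore a primitive element over $\mathbb Q(K,x)$. Its minimal polynomial $\Pi(K,x;u)$, with denominators cleared, has degree $n_r$ in $u$.

*Step 3: $\omega$ is a root of $\Pi$ on an open set.* Let $U$ be the $(p\times r)$-matrix with the rows $e_j+e_l$, $j\le l$. The map $T\mapsto U^TTU$ from diagonal matrices to symmetric $(r\times r)$-matrices is bijective. So is its adjoint $V\mapsto\operatorname{diag}(UVU^T)$.

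Let $W_0$ be the orthogonal projector whose kernel is spanned by the columns of $U$, and let $T_0=2I_p$. Tangent vectors $(\dot W,\dot T)$ of $\mathcal Y$ at this point satisfy $U^T\dot WU=0$, so $\dot T=\dot W$ implies $\dot T=0$. By the inverse function theorem, every real $K$ near $T_0-W_0>0$ has the form $T-W$, where $T>0$, $W\ge0$, and $\ker W$ has a basis matrix $\tilde U$ near $U$. Every $x$ near $\operatorname{diag}(UU^T)$ is then the diagonal of a matrix $S_*=\tilde UV\tilde U^T$ with $V>0$. For all $S$ admitted in the definition of $\omega$,

$$\operatorname{tr}(KS)=\sum t_js_{jj}-\operatorname{tr}(WS)\le\sum t_jx_j,$$

with equality at $S_*$. Hence $\omega=\sum x_jt_j$ and $\Pi(K,x;\omega)=0$ on an open set of real $(K,x)$.

By Hilbert's irreducibility theorem [15, Chapter 3], the rational $(K,x)$ at which $\Pi$ remains irreducible of degree $n_r$ are dense in the real topology. Choose one in this open set and apply Step 1. □

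## 7. The Extension to Complex Wishart Matrices and to Convolutions

The diagonal of a non-central complex Wishart matrix with $\nu$ degrees of freedom has the Lt (1.1) with $\alpha=\nu$ and Hermitian matrices $\Sigma>0$, $\Delta\ge0$; see [14, Section 6]. The coefficients in (3.1) are again real, and the matrix inequalities in Section 4 remain valid. Theorems 1 and 2 therefore hold without change. After separating real and imaginary parts, Theorem 3 applies with $2\nu$ in place of $\nu$. In particular, the joint cdf of $p$ Rician envelopes with any non-singular covariance matrix is a univariate integral with matrices of size at most $4\cdot16^p$.

Finally, consider the convolution of $n$ distributions $\Gamma_p(\alpha,\Sigma_l,\Delta_l)$ with a common $\alpha$ and all $\Sigma_l>0$, for which [13] gives $p$-variate integrals. Let $P_l,Q_l$ be the polynomials from the proof of Theorem 1. Apply Lemma 1 with

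$$Q=\prod_lQ_l,\qquad P=Q\sum_l\frac{P_l}{Q_l},\qquad\beta_j=n\alpha.$$

Then $f$ is real, $f(0)=0$ and $\deg f<d:=np+1$. No other properties of $f$ were used in Lemma 2 or in the convergence argument. Hence (3.3)–(3.6) give the cdf of the convolution, with $\gamma_0=\alpha$, $\gamma_1=\dots=\gamma_p=n\alpha+1$,

$$\kappa=|X|^{n\alpha}\,\Gamma(n\alpha+1)^{-p}\prod_l|\Sigma_l|^{-\alpha},$$

and matrices of size $\binom{(p+2)d+p}{p+1}$.
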